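# Bilateral Trade Beyond Fixed Prices: One Question to the Seller Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous protocol for bilateral trade, a broker shows a price to the buyer and forwards it to the seller only if the buyer agrees. This protocol has been used to learn the best fixed price, which may capture an arbitrarily small fraction of the first-best gain from trade. We show that one nonbinding message from the buyer removes this limitation. For every seller distribution, we construct a truthful menu of price lotteries that obtains at least $1/6$ of the first best *for every buyer valuation*. The seller answers at most one yes/no question, strong budget balance and individual rationality hold in every realization, and nobody needs a prior on the buyer. If buyers commit to the lottery they choose, a broker who initially knows nothing attains the same fraction from censored feedback, with additive loss $O(\log^7 T)$ over $T$ rounds, against adversarial buyer valuations. The construction also gives a constant fraction in markets with many sellers and multi-dimensional buyers. Finally, deterministic menus guarantee no constant, and menus of lotteries cannot guarantee more than $6/(6+\pi^2)<0.379$.

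## 1 Introduction

A broker wants a seller and a buyer to trade whenever the buyer values the object more. The surplus of this ideal rule is the *first-best gain from trade*. In general it cannot be attained under incentive compatibility, individual rationality, and budget balance [Myerson and Satterthwaite, 1983].

The online learning literature therefore usually competes with the best fixed price [Cesa-Bianchi et al., 2024]. Bacchiocchi et al. [2025] showed that this requires very little of the seller. Their *asynchronous* protocol approaches her only after the buyer has accepted the price, and still has optimal $\tilde O(T^{2/3})$ regret for independent valuations with bounded densities. However, the best fixed price guarantees no constant fraction of the first best [Blumrosen and Dobzinski, 2021].

Constant fractions are attainable by other mechanisms, starting with the random-offerer guarantee of Deng et al. [2022]. That mechanism asks much more of the seller: she must know the buyer's distribution and optimize an offer against it. To our knowledge, every existing constant guarantee for general independent valuations uses the buyer's distribution, and gives up either a dominant strategy for the seller or budget balance in each realization. This leaves two questions:

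*Can a constant fraction of the first best be obtained if the seller only accepts or rejects a price that the buyer has agreed to pay?*

*Can the broker learn to do so from these answers alone?*

**Our Results** We answer both questions affirmatively. We add one step to the asynchronous protocol: before the price is drawn, the buyer selects its distribution from a menu.

- **Efficiency (Theorem 1).** For every seller distribution there is a truthful menu that obtains $1/6$ of the first best for each buyer valuation. The buyer remains free to reject the price drawn.
- **Learning (Theorem 2).** With i.i.d. sellers from an unknown distribution, the broker obtains $1/6$ of the first best minus $O(\log^7T)$. Buyers have adversarial valuations, commit to the lottery they select, and best respond with arbitrary tie-breaking. No density assumption is needed.
- **Markets (Theorem 3).** With independent sellers and any number of matroid-constrained additive buyers, one question per seller yields $5/36$ of the first best for every profile of buyer valuations. In particular, these valuations may be arbitrarily correlated.
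- **Limits (Theorem 4).** Deterministic menus, and mixtures of them, guarantee no constant. Menus of lotteries guarantee at most $6/(6+\pi^2)$, which is below the $1/2$ available to unrestricted Bayesian mechanisms [Liu et al., 2026].

*Approximate efficiency costs the seller no more time than a fixed price does.*

### 1.1 Challenges and Techniques

Let $F$ be the seller's distribution function. A buyer with valuation $b$ who names the price maximizes $F(s)(b-s)$. This function can be nearly flat over a long range, and then he may name a low price that wastes almost all the surplus. Rewarding him for a higher price is difficult: the broker has no money, and other buyer types can claim the same reward.

Our main idea is to work with the *trade measure* $\nu=F\cdot\mu$ of a price lottery $\mu$. The buyer's utility is $\int(b-s)_+\,d\nu(s)$. The integrand is convex, and it is affine on the prices he accepts. Hence, merging part of $\nu$ into its mean leaves the intended buyer indifferent and benefits no other type, even one who rejects some prices.

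Such a merge can help the seller a great deal, because the probability of posting a price is $\nu/F$. A rarely posted high price, which many sellers accept, can be exchanged for an intermediate price posted with constant probability. We start from a low *anchor* price and add a few rare high *probes*. Whenever the anchor alone is inefficient, $F$ must grow exponentially along the probes, and this growth pays for the merge.

Learning raises two further issues. First, estimation errors can overturn the buyer's indifferences. We counter this by slightly tilting the menu toward lotteries that favor the seller. Second, nothing is observed above the current buyer's valuation. Here we use the principle of Bacchiocchi et al. [2025] that censoring is strongest where accuracy matters least: a buyer who suffers from the broker's ignorance of a price also lets the broker test that price.

### 1.2 Related Works

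**First-best approximation.** Deng et al. [2022] proved a guarantee of $1/8.23$ for the random offerer. Later improvements include $1/3.15$ [Fei, 2022] and $1/e$ [Bei et al., 2026]. Liu et al. [2026] showed that the optimal Bayesian mechanism guarantees exactly $1/2$. Their proof uses a Lagrangian certificate that does not depend on the buyer's prior, but the budget-balanced mechanism does. Multi-dimensional markets were studied by Cai et al. [2021], and Bergemann et al. [2026] obtain $1/2$ there with Bayesian incentives and interim individual rationality. Our constants are smaller because our class of mechanisms is much more restricted.

**Mechanisms with a dominant strategy for the seller.** Constant guarantees are known for *social welfare*, an easier objective to approximate. They are attained by fixed prices [Blumrosen and Dobzinski, 2021] and by buyer offers with or without a reserve [Dobzinski and Shaulker, 2024, 2026]. The exact welfare guarantee with a reserve is determined in [arXiv:2612.34161]. Dobzinski and Shaulker [2026] also show that deterministic mechanisms in this class are menus of prices. Closest to our question, Bellam [2026] reports numerically found instances where such menus get at most $0.5978$ of the first-best gain from trade, and considers an example in which an offer is forwarded at random.

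**Online learning.** Besides the works above, Bernasconi et al. [2024] and Chen et al. [2025] study regret when the budget is balanced only over the whole horizon.

**Borrowed tools.** Inequality (3) below is the familiar equal-profit bound (see, *e.g.*, Dobzinski and Shaulker [2024, Lemma 3.2]). Our tilt is a multiplicative relative of a discounting argument attributed to Nisan (see Chawla et al. [2007]). Theorem 3 combines Theorem 1 with ex ante relaxation [Alaei, 2014], scaled fractional VCG [Lavi and Swamy, 2011], and online contention resolution [Feldman et al., 2016].

## 2 Preliminaries

### 2.1 Bilateral Trade

The seller's valuation $S\in[0,1]$ has distribution function $F$. The buyer's valuation $b$ is an arbitrary number. Both agents are risk neutral, and the buyer knows $F$. The first best is
$$\Phi(b):=\mathbb E[(b-S)_+]=\int_{-\infty}^bF(s)\,ds .$$
A price $s\le b$ gives expected utility $F(s)(b-s)$ to the buyer and $\Phi(s)$ to the seller. Its gain from trade is therefore
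$$W_b(s):=F(s)(b-s)+\Phi(s).$$
We write $U(b):=\sup_sF(s)(b-s)_+$ for the buyer's utility from his favorite price, and $Q(x):=\min\{s:F(s)\ge x\}$ for the quantile function.

### 2.2 Let the Buyer Speak First: An Asynchronous Protocol With Menus

A *lottery* is a measure $\mu$ on $[0,1]$ of mass at most one. With the remaining probability, no price is posted. A *menu* is a set of lotteries.

**Protocol 1** Asynchronous trade with a menu

1. The broker announces a menu, and the buyer selects a lottery $\mu$ from it.
2. The broker draws $P\sim\mu$, and the buyer accepts or rejects $P$.
3. If the buyer accepts, the seller is asked to accept or reject $P$.
4. If both accept, the object is traded and the buyer pays $P$ to the seller.

A menu with one entry gives the protocol of Bacchiocchi et al. [2025]. It is dominant for the buyer to accept when $P\le b$, and for the seller when $S\le P$. We assume that they do so. Individual rationality and strong budget balance then hold in every realization.

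Define
$$v_b(\mu):=\int F(s)(b-s)_+\,d\mu(s),\qquad \sigma(\mu):=\int\Phi\,d\mu .$$
The buyer's utility is $v_b(\mu)$. If $\mu$ is supported on $[0,b]$, the expected gain from trade is $\mathrm g_b(\mu):=v_b(\mu)+\sigma(\mu)$.

**Definition 1.** A menu $(\mu_b)_{b\in\mathbb R}$ is *truthful* if each $\mu_b$ is supported on $[0,b]$ and $v_b(\mu_b)\ge v_b(\mu_{b'})$ for all $b,b'$.

This covers deviations in which the buyer misreports and then rejects some prices.

## 3 Mechanism

### 3.1 Additional Notation

A *staircase* is the distribution function $F$ of a purely atomic measure on $[0,1]$, of mass at most one, such that for each $\epsilon>0$ only finitely many atoms $s$ have $F(s)\ge\epsilon$. Missing mass represents a seller who never accepts. We describe the mechanism for a staircase with set of atoms $\Sigma$; Section 4.1 treats general distributions. When $F(t)>0$, we let $\lfloor t\rfloor$ be the largest atom not exceeding $t$. The unit mass at $s$ is $\delta_s$.

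For an *anchor* $p\in\Sigma$ and $t>p$, let
$$y_p(t):=\frac{\Phi(t)-\Phi(p)}{F(p)(t-p)} .$$
This is the average of $F/F(p)$ on $[p,t]$. It is continuous, nondecreasing, and equal to $1$ near $p$. For $Y\ge2$, let $t_p(Y)$ be the first $t$ with $y_p(t)=Y$, if there is one. We call $r_p(Y):=\lfloor t_p(Y)\rfloor$ a *probe*. The *base lottery* of $p$ is
$$\lambda_p:=\frac23\,\delta_p+\int_2^\infty\delta_{r_p(Y)}\,\kappa(Y)\,dY,\qquad \kappa(Y):=\frac1{50}e^{-(Y-2)/5},$$
where undefined probes are omitted. The probes have total mass at most $1/10$.

### 3.2 Mechanism Description

The mechanism finds the buyer's favorite base lottery. If its anchor is too low, it pools some probes with part of the anchor.

**Mechanism 2** Anchor, probe, and pool

*Input:* a staircase $F$ and a report $b$.

1. If $U(b)=0$, return $\mu_b:=0$.
2. Let $p\in\Sigma$ be the largest maximizer of $v_b(\lambda_p)$. Let $\nu$ be the restriction of $F\cdot\lambda_p$ to $[0,b]$, and let $z:=(\Phi(b)-\Phi(p))/U(b)$.
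3. If $z\le4$, set $\nu':=\nu$. Otherwise:
   - Define $h\in(p,b)$ by $\Phi(h)=\Phi(p)+\frac34(z-4)U(b)$.
   - Let $h^-:=\lfloor h\rfloor$, let $h^+$ be the next atom, and let $\zeta$ be the distribution on $\{h^-,h^+\}$ with mean $h$.
   - Let $\chi$ be the restriction of $\nu$ to $[h^+,b]$, normalized to mass one. For $s\in\{h^-,h^+\}$, let $\chi_s$ be the mixture of $\delta_p$ and $\chi$ with mean $s$.
   - Set
   $$\nu':=\nu+\frac29\sum_{s\in\{h^-,h^+\}}\zeta(s)F(s)\,(\delta_s-\chi_s).\tag{1}$$
4. Return $\mu_b:=\frac{90}{89}\cdot\nu'/F$.

The next section shows that every step is well defined.

## 4 Efficiency Analysis

Throughout, $\rho:=\frac{90}{89}\cdot\frac16$. Notice that $0.995\rho>1/6$.

### 4.1 Reduce to Staircases

**Lemma 1.** *For every distribution function $F$ on $[0,1]$, there is a staircase $\underline F$ such that $0.995F\le\underline F\le F$, and $\underline F=F$ at the atoms of $\underline F$.*

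*Proof.* Let $\Sigma:=\{Q(0.995^k):k\ge0\}$. Let $\underline F(s)$ be the value of $F$ at the largest point of $\Sigma$ not exceeding $s$, or zero if there is none. By right-continuity, either $\Sigma$ is finite or $F(Q(0.995^k))\to0$. Hence $\underline F$ is a staircase. If $F(s)>0$ and $k$ is the least index with $0.995^k\le F(s)$, then $\underline F(s)\ge0.995^k\ge0.995F(s)$. ∎

In Lemmas 2–4, $F$ is a staircase, $U(b)>0$, and the notation is that of Mechanism 2.

### 4.2 Control the Anchor

The probes are too rare to move the anchor far from optimality for the buyer.

**Lemma 2.** *The anchor $p$ in step 2 exists, and*
$$v_b(\lambda_p)\ge\tfrac23U(b),\qquad F(p)(b-p)\ge\tfrac45U(b).$$

*Proof.* Every $s\in\Sigma$ satisfies
$$\tfrac23F(s)(b-s)_+\le v_b(\lambda_s)\le\tfrac23F(s)(b-s)_++\tfrac1{10}U(b).$$
Some atom attains $U(b)$, so some $s$ has $v_b(\lambda_s)\ge\frac23U(b)$. Every such $s$ has $F(s)(b-s)\ge\frac{17}{20}U(b)$. A staircase has only finitely many atoms with this property. ∎

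### 4.3 Pool the Probes

The next lemma is the core of the analysis. As $z$ grows, the relevant probes become exponentially rare, but their acceptance probabilities grow even faster relative to that of $\zeta$.

**Lemma 3.** *If $z>4$, then $h^+$ exists, $h^+\le b$, and*
$$\nu([h^+,b])\ge\frac29\int F\,d\zeta .$$

Thus there is enough trade measure to carry out (1). The operation preserves incentives.

**Lemma 4.** *The measure $\mu_b$ is a lottery on $\Sigma\cap[0,b]$. For every $b'$,*
$$v_{b'}(\mu_b)\le\tfrac{90}{89}\,v_{b'}(\lambda_p),$$
*with equality when $b'=b$. If $z>4$, then $\mu_b\ge\frac{90}{89}\cdot\frac29\,\zeta$.*

Both proofs appear in the Appendix.

### 4.4 Bound the Gain From Trade

**Lemma 5.** *For every staircase, Mechanism 2 defines a truthful menu with $\mathrm g_b(\mu_b)\ge\rho\,\Phi(b)$ for all $b$.*

*Proof.* Let $u(b):=\frac{90}{89}\sup_{s\in\Sigma}v_b(\lambda_s)$. Lemma 4 gives $v_b(\mu_{b'})\le u(b)=v_b(\mu_b)$, so the menu is truthful. If $U(b)=0$, all these utilities vanish and so does $\Phi(b)$.

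Otherwise, $\Phi(b)=\Phi(p)+zU(b)$. If $z\le4$, Lemma 2 and the mass on the anchor give
$$\tfrac{89}{90}\,\mathrm g_b(\mu_b)\ge\tfrac23U(b)+\tfrac23\Phi(p)\ge\tfrac16\Phi(b).$$
If $z>4$, then $\int\Phi\,d\zeta=\Phi(h)$ because $\Phi$ is affine on $[h^-,h^+]$. Lemmas 2 and 4 give
$$\tfrac{89}{90}\,\mathrm g_b(\mu_b)\ge\tfrac23U(b)+\tfrac29\Phi(h)=\tfrac16zU(b)+\tfrac29\Phi(p)\ge\tfrac16\Phi(b).\qquad∎$$

Our main result follows.

**Theorem 1.** *For every seller distribution on $[0,1]$, there is a truthful menu for Protocol 1, depending only on that distribution, such that*
$$\mathrm g_b(\mu_b)\ge\frac16\,\mathbb E[(b-S)_+]\qquad\text{for every }b .$$

*Proof.* Apply Lemma 5 to the staircase $\underline F$ of Lemma 1. The menu only uses atoms of $\underline F$, so the buyer's utilities are the same under $F$. The seller's utility can only be larger under $F$. The gain from trade is therefore at least $\rho\int_{-\infty}^b\underline F\ge0.995\rho\,\Phi(b)$. ∎

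The construction is Borel in $b$, so the bound can be averaged over any buyer valuation independent of $S$.

## 5 Learning From Censored Feedback

Now $S_1,\dots,S_T$ are i.i.d. with distribution function $F$, unknown to the broker, and $T\ge3$. A new buyer arrives in each round. His valuation $b_t\in[0,1]$ may depend arbitrarily on earlier rounds.

In each round, the broker either posts one price asynchronously or offers a *binding* menu that contains the zero lottery. In the second case, the buyer's selection is also his consent to the price drawn. He selects an arbitrary maximizer of
$$\ell_b(\mu):=\int F(s)(b-s)\,d\mu(s),$$
and the expected gain from trade is $\ell_b(\mu)+\sigma(\mu)\ge0$. The broker observes only selections and answers.

Set
$$\epsilon:=10^{-3},\quad\eta:=\frac{\epsilon}{\ln T},\quad\gamma:=\epsilon\eta,\quad I:=\lceil\log_2T\rceil,\quad J:=\Big\lceil\frac{\ln T}{\epsilon}\Big\rceil,$$
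and let $x_j:=(1-\epsilon)^j$ and $n_j:=\lceil216\ln T/(\gamma^2x_j)\rceil$.

For each $(i,j)\in[I]\times[J]$, a *scanner* looks for a price with acceptance probability $x_j$. It starts at price $0$. A *test* at price $s$ collects $n_j$ seller answers and computes the acceptance frequency $\hat F$. If $\hat F\ge(1-\gamma/3)x_j$, the scanner stops and *certifies* $s$ with value $\hat F/(1+\gamma/3)$. Otherwise it moves to $s+2^{-i}$. A test at price $1$ always succeeds.

Let $F_t(s)$ be the largest value certified before round $t$ at a price not exceeding $s$, or zero if there is none. This is a staircase with finitely many atoms. We write $\Phi_t$, $\sigma_t$, and $v^t_b$ for the quantities computed from $F_t$.

**Algorithm 3** Scan and tilt. In round $t$:

- With probability $\epsilon$, choose one of the $IJ$ scanners uniformly. If it is still running, post its price and give it the seller's answer, if there is one.
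- Otherwise, run Mechanism 2 on $F_t$ and let $M_t$ be the closure of $\{\mu_b:b\in[0,1]\}$. Offer the binding menu
$$\{\omega(\mu)\,\mu:\mu\in M_t\},\qquad\omega(\mu):=\max\{\sigma_t(\mu),1/T\}^{\eta}\in[e^{-\epsilon},1].$$

This menu is compact and contains $\mu_0=0$, so a best response exists.

Let the *clean event* $\mathcal E$ be the event that every completed test, with level $j$ and price $s$, satisfies $|\hat F-F(s)|\le\frac\gamma3\max\{F(s),x_j/2\}$. The first lemma below says that the scanners learn the part of $F$ that matters to the buyers who actually arrive. The second says that the tilt absorbs the estimation errors.

**Lemma 6.** *We have $\mathbb P[\mathcal E^c]=O(1/T)$. On $\mathcal E$, for every $t$,*
$$F_t\le F\ \text{ everywhere},\qquad F\le(1+\gamma)F_t\ \text{ at the atoms of }F_t.\tag{2}$$
*Moreover,*
$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{t=1}^T\big((1-\epsilon)\Phi(b_t)-(1+\gamma)\Phi_t(b_t)\big)\Big]\le O(\log^7T).$$

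**Lemma 7.** *If (2) holds, every best response of a buyer $b\in[0,1]$ to the menu of round $t$ has expected gain from trade at least $e^{-2\epsilon}\rho\,\Phi_t(b)-1/T$.*

**Theorem 2.** *For every $F$ and every sequence of buyers as above, the gains from trade $\mathrm{GFT}_t$ of Algorithm 3 satisfy*
$$\mathbb E\sum_{t=1}^T\mathrm{GFT}_t\ge\frac16\,\mathbb E\sum_{t=1}^T(b_t-S_t)_+-O(\log^7T),$$
*where the hidden constant is absolute.*

The proofs are in the Appendix. To keep the buyer's right to reject, the broker can instead offer the untilted menu in Protocol 1. By (2), truthful selection is then optimal up to a factor $1+\gamma$, and it yields at least $\rho\,\Phi_t(b)$. The same bound thus holds for truthful buyers.

## 6 Markets With Many Agents

Consider $n$ sellers, each owning one item, with independent valuations $S_i\sim F_i$. There are $m$ buyers. Buyer $j$ has private values $b_{ji}\in[0,1]$ and is additive over the independent sets of a public matroid $\mathcal M_j$. Unit demand is a special case. Let $\mathrm{FB}(\mathbf b)$ be the expectation, over the sellers, of the largest total gain $\sum(b_{ji}-S_i)$ of a feasible assignment.

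Theorem 1 lets us replace each seller by a convex production cost, which leaves a one-sided problem.

**Theorem 3.** *There is a mechanism with binding buyer reports, depending only on the $F_i$ and the matroids, with the following properties.*

1. *Each seller receives at most one take-it-or-leave-it offer, and trades whenever she accepts.*
2. *Whatever the other buyers report, truthful reporting maximizes a buyer's expected utility over the sellers' valuations and the mechanism's coins.*
3. *Payments occur only upon trade. In each trade, the buyer pays at most his reported value and at least what the seller receives. If $m=1$, he pays exactly what she receives.*
4. *For every profile $\mathbf b$, the expected gain from trade is at least $\frac5{36}\mathrm{FB}(\mathbf b)$.*

## 7 Limits of a Single Question

A menu is *deterministic* if its entries are single prices. The next result shows that randomizing after the buyer's selection is essential. It applies even to a broker who knows the buyer's distribution. Buyers best respond and may always walk away.

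**Theorem 4.** *For every $\epsilon>0$:*

1. *There are independent valuations for which every deterministic menu, and hence every mixture of such menus, obtains at most an $\epsilon$ fraction of the expected first best.*
2. *There are independent valuations for which every menu of lotteries, binding or not, obtains at most a $6/(6+\pi^2)+\epsilon$ fraction of the expected first best.*

Theorems 3 and 4 are proved in the Appendix.

## 8 Conclusions, Limitations, and Future Research

A seller who only answers one question, after the buyer has agreed, can take part in an approximately efficient market. The broker needs no distributional information about buyers, and can learn what it needs about sellers from censored answers.

Several limitations remain. The optimal constant lies between $1/6$ and $6/(6+\pi^2)$, and we do not determine it. Theorem 1 follows the usual convention that an indifferent buyer is truthful. Theorem 2 dispenses with this convention but uses binding selections, and we leave open whether exact best responses and the right to reject can be combined during learning. Its guarantee is incomparable with no regret against the best fixed price, which is stronger on instances where fixed prices are nearly efficient. Finally, the constant hidden in Theorem 2 is large, and we make no claims about running time.

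## References

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

F. Bacchiocchi, M. Castiglioni, R. Colomboni, and A. Marchesi. Online bilateral trade with minimal feedback: Don't waste seller's time. *NeurIPS*, 2025.

X. Bei, W. Wu, and S. Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997, 2026.

S. Bellam. Improved welfare bounds for buyer-offering with a reserve in bilateral trade. arXiv:2612.03036, 2026.

D. Bergemann, Y. Cai, K. Wang, J. Wu, and R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. *STOC*, 2024.

L. Blumrosen and S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. *Games and Economic Behavior*, 2021.

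Y. Cai, K. Goldner, S. Ma, and M. Zhao. On multi-dimensional gains from trade maximization. *SODA*, 2021.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Bilateral trade: A regret minimization perspective. *Mathematics of Operations Research*, 2024.

S. Chawla, J. Hartline, and R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.

H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.

Y. Deng, J. Mao, B. Sivan, and K. Wang. Approximately efficient bilateral trade. *STOC*, 2022.

S. Dobzinski and A. Shaulker. Bilateral trade with correlated values. *STOC*, 2024.

S. Dobzinski and A. Shaulker. Welfare maximization in bilateral trade: Improved approximation guarantees beyond the fixed price barrier. arXiv:2606.04890, 2026.

Y. Fei. Improved approximation to first-best gains-from-trade. *WINE*, 2022.

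M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. *SODA*, 2016.

R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 2011.

Z. Liu, Y. Qin, Z. Ren, and Z. Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.

R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

*The exact welfare guarantee of buyer-offering with a reserve in bilateral trade.* arXiv:2612.34161, 2026.

## Appendix: Omitted Proofs

### Proof of Lemma 3

Write $U:=U(b)$, $V:=F(p)(b-p)$, and $w:=U/V$. By Lemma 2, $w\in[1,5/4]$.

We have $\Phi(b)-\Phi(h)=(z/4+3)U>U$. If $(h^-,b]$ contained no atom, this difference would equal $F(h^-)(b-h)\le U$. Hence $h^+$ exists and $h^+\le b$. Set $q:=\int F\,d\zeta$.

*Step 1: a larger gain from trade requires an exponentially larger acceptance probability.* For $0\le x\le F(b)$, let $D(x):=\int_0^x(b-Q(x'))\,dx'$. This function is nondecreasing, and $D(F(s))=W_b(s)$ for every atom $s\le b$. Since $x\le F(Q(x))$,
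$$b-Q(x)\le U/x .\tag{3}$$
The function $D$ is affine on $[F(h^-),F(h^+)]$, and $\Phi$ is affine on $[h^-,h^+]$. Therefore
$$D(q)=\int W_b\,d\zeta\le\Phi(h)+U.$$
Let $r\le b$ be an atom with $W_b(r)>\Phi(h)+U$. Then $F(r)>q\ge F(h^-)$. Integrating (3) from $q$ to $F(r)$, we obtain
$$r\ge h^+,\qquad F(r)\ge q\exp\Big(\frac{W_b(r)-\Phi(h)-U}{U}\Big).\tag{4}$$

*Step 2: the probes have a large gain from trade.* Notice that $y_p(b)=zw$. Take $Y\in[(z-2)w,\,zw]$, so that $Y\ge2$. By continuity, $t:=t_p(Y)$ exists and $t\le b$. By definition, $\Phi(t)-\Phi(p)=YF(p)(t-p)$, and monotonicity of $F$ gives $F(t)\ge YF(p)$. Since $F$ is constant on $[r_p(Y),t]$,
$$W_b(r_p(Y))=\Phi(t)+F(t)(b-t)\ge\Phi(p)+YV.$$
Consequently,
$$\frac{W_b(r_p(Y))-\Phi(h)-U}{U}\ge\frac Yw-\frac{3z}4+2\ge\frac z4>0,$$
and (4) applies to all these probes.

*Step 3: summing over the probes.* Since $\kappa$ is decreasing,
$$\nu([h^+,b])\ge q\,\kappa(zw)\int_{(z-2)w}^{zw}e^{Y/w-3z/4+2}\,dY=\frac{q\,(1-e^{-2})}{50}\;w\,e^{12/5+z(1/4-w/5)}.$$
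From $w\le5/4$ and $z>4$ we get $z(1/4-w/5)\ge1-4w/5$. Also, $we^{-4w/5}$ is nondecreasing on $[1,5/4]$. The last display is therefore at least
$$\frac{q\,(1-e^{-2})\,e^{13/5}}{50}>0.232\,q>\frac29\,q.\qquad∎$$

### Proof of Lemma 4

For $z\le4$ the claims are immediate, so let $z>4$. Let $\bar s\in[h^+,b]$ be the mean of $\chi$. For $s\in\{h^-,h^+\}$ we have $p\le s\le\bar s$, and
$$\chi_s=\alpha_s\delta_p+(1-\alpha_s)\chi,\qquad 0\le\alpha_s=\frac{\bar s-s}{\bar s-p}\le\frac{b-s}{b-p}\le1.$$
Set $a_s:=\frac29\zeta(s)F(s)$.

We first check that $\sum_sa_s\chi_s\le\nu$. On $[h^+,b]$, this holds because $\sum_sa_s\le\nu([h^+,b])$ by Lemma 3. At $p$, Lemma 2 gives
$$\sum_sa_s\alpha_s\le\frac29\cdot\frac{U(b)}{b-p}\le\frac5{18}F(p)\le\nu(\{p\}).$$
Hence $\frac29\zeta\le\nu'/F\le\frac29\zeta+\lambda_p$. The mass of $\nu'/F$ is at most $\frac29+\frac23+\frac1{10}=\frac{89}{90}$, so $\mu_b$ is a lottery.

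Since $\chi_s$ has mean $s$, Jensen's inequality gives $(b'-s)_+\le\int(b'-r)_+\,d\chi_s(r)$. By (1),
$$\int(b'-r)_+\,d\nu'(r)\le\int(b'-r)_+\,d\nu(r)\le v_{b'}(\lambda_p).$$
For $b'=b$, the integrand is affine on $[0,b]$ and vanishes above $b$, so both inequalities are equalities. ∎

### Proof of Lemma 6

*The clean event.* Whether seller $t$ is queried by a given test is decided independently of $S_t$. The answers of a test, padded with independent copies if it is never completed, are thus i.i.d. Bernoulli variables with mean $F(s)$. By the Chernoff bound, a test violates the condition defining $\mathcal E$ with probability at most $2\exp(-\gamma^2n_jx_j/54)\le2T^{-4}$. There are at most $IJ(2T+1)$ possible tests, so $\mathbb P[\mathcal E^c]=O(1/T)$.

On $\mathcal E$, a test succeeds if $F(s)\ge x_j$ and fails if $F(s)<x_j/2$. Since $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$, a value $c$ certified at price $s$ and level $j$ satisfies
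$$c\le F(s)\le(1+\gamma)c,\qquad x_j\le(1+\gamma)c.$$
This proves (2).

*Decomposition into levels.* Let $s_j:=Q(x_j)$ and $d_j:=x_j-x_{j+1}=\epsilon x_j$. Let $c_{j,t}$ be the lowest price certified at level $j$ before round $t$, or $+\infty$ if there is none. On $\mathcal E$, telescoping gives, for every $s$,
$$(1-\epsilon)F(s)-\frac1T\le\sum_{j=1}^Jd_j\,\mathbb I\{s_j\le s\},\qquad\sum_{j=1}^Jd_j\,\mathbb I\{c_{j,t}\le s\}\le(1+\gamma)F_t(s),$$
where the first inequality uses $x_J\le1/T$. Let $\Delta_{j,t}:=(\min\{b_t,c_{j,t}\}-s_j)_+$. Integrating over $[0,b_t]$ yields
$$(1-\epsilon)\Phi(b_t)-(1+\gamma)\Phi_t(b_t)\le\frac1T+\sum_{j=1}^Jd_j\Delta_{j,t}.\tag{5}$$

*Charging the loss to observations.* Call round $t$ *useful* for scanner $(i,j)$ if the scanner is running and its price is at most $b_t$. In a useful round it receives an answer with conditional probability $\epsilon/(IJ)$. It receives at most $(2^i+1)n_j$ answers overall. Its expected number of useful rounds is therefore at most $(2^i+1)n_jIJ/\epsilon$.

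On $\mathcal E$, the price of scanner $(i,j)$ stays below $s_j+2^{-i}$. If $\Delta_{j,t}>2^{-i}$, the scanner has not stopped and $b_t$ exceeds its price, so the round is useful. Since $\Delta_{j,t}\le1$, on $\mathcal E$ we have
$$\Delta_{j,t}\le2^{-I}+\sum_{i=1}^I2^{1-i}\,\mathbb I\{t\text{ is useful for }(i,j)\}.$$
It follows that $\mathbb E[\mathbb I_{\mathcal E}\sum_t\Delta_{j,t}]\le1+3I^2Jn_j/\epsilon$. By (5), the expectation in the lemma is at most
$$2+3I^2J\sum_{j=1}^Jx_jn_j=O\big(I^2J^2\gamma^{-2}\log T\big)=O(\log^7T).\qquad∎$$

### Proof of Lemma 7

The gain from trade of a best response is nonnegative, so assume $\Phi_t(b)>0$. Let $u_0:=v^t_b(\mu_b)$ and $\sigma_0:=\sigma_t(\mu_b)$. Lemmas 2 and 4 give $u_0>0$, and Lemma 5 gives $u_0+\sigma_0\ge\rho\,\Phi_t(b)$.

Truthfulness passes to the closure $M_t$. By (2), every $\mu\in M_t$ therefore satisfies
$$\ell_b(\mu)\le v_b(\mu)\le(1+\gamma)v^t_b(\mu)\le(1+\gamma)u_0.$$
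Also, $\ell_b(\mu_b)\ge u_0$, because $\mu_b$ is supported on $[0,b]$. If $\omega(\mu)\mu$ is a best response, then
$$(1+\gamma)\,\omega(\mu)\,u_0\ge\omega(\mu)\,\ell_b(\mu)\ge\omega(\mu_b)\,u_0 .$$
In particular, the buyer's utility is at least $e^{-\epsilon}u_0$. Dividing the outer terms by $u_0$ and raising them to the power $1/\eta$ gives
$$\max\{\sigma_t(\mu),1/T\}\ge(1+\gamma)^{-1/\eta}\sigma_0\ge e^{-\epsilon}\sigma_0.$$
The seller's utility is then $\omega(\mu)\sigma(\mu)\ge e^{-\epsilon}\sigma_t(\mu)\ge e^{-2\epsilon}\sigma_0-1/T$. Adding the two utilities proves the lemma. ∎

### Proof of Theorem 2

Let $G_t$ be the conditional expectation of $\mathrm{GFT}_t$ given the past and $b_t$. It is always nonnegative. Whenever (2) holds, and in particular on $\mathcal E$, Lemma 7 gives $G_t\ge(1-\epsilon)e^{-2\epsilon}\rho\,\Phi_t(b_t)-1/T$. By Lemma 6,
$$\mathbb E\sum_tG_t\ge\frac{(1-\epsilon)^2e^{-2\epsilon}}{1+\gamma}\,\rho\;\mathbb E\Big[\mathbb I_{\mathcal E}\sum_t\Phi(b_t)\Big]-O(\log^7T).$$
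The coefficient is at least $(1-5\epsilon)\rho>1/6$. Removing the indicator costs at most $T\,\mathbb P[\mathcal E^c]=O(1)$. Finally, $\mathbb E[\Phi(b_t)]=\mathbb E[(b_t-S_t)_+]$. ∎

### Proof of Theorem 3

We use the following result of Feldman et al. [2016]. Let $\mathcal P$ be the independence polytope of a matroid, let $\theta\in[0,1]$, and let $x\in\theta\mathcal P$. Let $R$ contain each element $i$ independently with probability $x_i$. Then there is a downward-closed family $\mathcal F$ of independent sets such that, whenever $x_i>0$,
$$\mathbb P\big[A\cup\{i\}\in\mathcal F\text{ for all }A\subseteq R\text{ with }A\in\mathcal F\big]\ge1-\theta.\tag{6}$$

*Step 1: the supply of one seller.* Take the menu of Theorem 1 and let $u(b):=v_b(\mu_b)$. Truthfulness gives $u(b')\ge u(b)+(b'-b)\int F\,d\mu_b$. Thus $u$ is convex and $\int F\,d\mu_b\in\partial u(b)$. Moreover, $u=0$ on $(-\infty,0]$ and $u(2)>0$.

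We claim that for every $\beta$ and $x\in\partial u(\beta)$ there is a lottery $\mu$ on $[0,\beta]$ with
$$\int F\,d\mu=x,\qquad v_\beta(\mu)=u(\beta),\qquad\mathrm g_\beta(\mu)\ge\Phi(\beta)/6.\tag{7}$$
Let $b$ tend to $\beta$ from one side, along a sequence for which $\mu_b$ converges at every atom of the staircase. All the integrands in (7) are bounded by a constant times $F(s)$, and $F$ exceeds any positive threshold at only finitely many atoms. Hence the integrals converge. The limit satisfies (7) with $x$ equal to the corresponding one-sided derivative of $u$. Mixing the two limits proves the claim.

For seller $i$, define $c_i(x):=\max_{0\le\beta\le2}(\beta x-u_i(\beta))$. This function is convex, and $c_i(0)=0$.

*Step 2: a fractional allocation.* Let $\mathcal P_j$ be the polytope of $\mathcal M_j$, and write $X_i:=\sum_jx_{ji}$. Given the reports, choose $x$ to maximize
$$\sum_{j,i}b_{ji}x_{ji}-\sum_ic_i(X_i)\qquad\text{subject to }(x_{ji})_i\in\tfrac16\mathcal P_j\text{ for all }j.\tag{8}$$
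By the minimax theorem, there is $\beta\in[0,2]^n$ such that:

- each $(x_{ji})_i$ maximizes $\sum_i(b_{ji}-\beta_i)x_{ji}$ over $\frac16\mathcal P_j$;
- each $\beta_i$ attains the maximum defining $c_i(X_i)$.

The first property implies that $\beta_i\le b_{ji}\le1$ whenever $x_{ji}>0$. If $X_i=0$, then $\beta_i<2$ because $u_i(2)>0$. So $\beta_i<2$ in every case. As $X_i\ge0$ and $u_i$ vanishes on the negative axis, $X_i\in\partial u_i(\beta_i)$. Let $\mu^i$ be the lottery given by (7). Its expected payment to the seller is $\beta_iX_i-u_i(\beta_i)=c_i(X_i)$.

*Step 3: rounding.* Let $\mathcal F_j$ be the family in (6) for buyer $j$, with $\theta=1/6$. Visit the sellers with $X_i>0$ in a fixed order. For seller $i$, independently draw a buyer $j$ with probability $x_{ji}/X_i$ and a price $P_i\sim\mu^i$. Call $i$ *active for $j$* if $j$ is drawn, a price is drawn, and $S_i\le P_i$. This has probability $x_{ji}$, independently across sellers.

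Call $j$ *open to $i$* if his current bundle together with $i$ belongs to $\mathcal F_j$. Let $o_{ji}$ be the probability of this event, which depends only on earlier sellers. His bundle belongs to $\mathcal F_j$ and consists of sellers active for him, so (6) gives $o_{ji}\ge5/6$.

If the buyer drawn is open, offer $P_i$ to the seller with probability $5/(6o_{ji})$, and trade if she accepts. Conditional on the buyer drawn, on $P_i$, and on $S_i$, the offer is made with probability exactly $5/6$. In particular, $j$ receives item $i$ with probability $\frac56x_{ji}$. Property 1 holds by construction.

*Step 4: payments.* Let $O$ be the value of (8), and let $O_{-j}$ be its value without buyer $j$. Define the VCG payment $\tau_j:=\sum_ib_{ji}x_{ji}-(O-O_{-j})$. Deleting row $j$ of $x$ is feasible without $j$, and $O\ge O_{-j}$. Therefore
$$\sum_ib_{ji}x_{ji}\ge\tau_j\ge\sum_i\big(c_i(X_i)-c_i(X_i-x_{ji})\big)\ge\sum_{i:X_i>0}\frac{x_{ji}}{X_i}\,c_i(X_i),$$
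where the last step uses convexity and $c_i(0)=0$.

After multiplication by $5/6$, the leftmost term is buyer $j$'s expected reported value. The rightmost term becomes the expected sum of the seller prices in his trades. Hence there is $\theta_j\in[0,1]$ such that charging $P_i+\theta_j(b_{ji}-P_i)$ in each of his trades gives expected payment $\frac56\tau_j$. Since $P_i\le\beta_i\le b_{ji}$, this charge lies in $[P_i,b_{ji}]$. If $m=1$, then $\tau_1=\sum_ic_i(X_i)$ and we take $\theta_1=0$. This proves property 3.

Buyer $j$'s expected utility is $5/6$ times the objective (8), evaluated with his true values, minus $\frac56O_{-j}$. Truthful reporting maximizes it, which proves property 2.

*Step 5: efficiency.* Under $\mu^i$, the expected valuation given up by the seller is $\beta_iX_i-\mathrm g_{\beta_i}(\mu^i)$. By Step 2 and (7), the expected gain from trade is
$$\frac56\Big(\sum_{j,i}(b_{ji}-\beta_i)x_{ji}+\sum_i\mathrm g_{\beta_i}(\mu^i)\Big)\ge\frac5{36}\Big(\sum_j\max_{A\in\mathcal M_j}\sum_{i\in A}(b_{ji}-\beta_i)+\sum_i\Phi_i(\beta_i)\Big).$$
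The last parenthesis is at least $\mathrm{FB}(\mathbf b)$, because $b_{ji}-S_i\le(b_{ji}-\beta_i)+(\beta_i-S_i)_+$. ∎

### Proof of Theorem 4

*Part 1.* Fix $n\ge2$ and write prices as $s=1-e^{-\tau}$. Define $\tau_k$ by $\ln(1+\tau_k)=n^k$ for $k\in[n]$. Let
$$F(s)=\frac{Ce^\tau}{1+\tau}\qquad(0\le\tau\le\tau_n),$$
where $C$ makes $F$ equal to $1$ at $\tau_n$, and let $F=1$ afterwards. This function is nondecreasing, and $\Phi(s)=C\ln(1+\tau)$ for $\tau\le\tau_n$. The buyer has valuation $b_k=1-e^{-\tau_k}$ with probability proportional to $n^{-k}$. Since $\Phi(b_k)=Cn^k$, each type contributes a $1/n$ share of the first best.

Type $l$ obtains utility $C(1-e^{\tau-\tau_l})/(1+\tau)$ from a price with $\tau\le\tau_l$. Fix a deterministic menu, and let $k$ be the lowest type that accepts a price. If there is none, the gain is zero. Every type $l>k$ can secure utility at least $C/(2(1+\tau_k))$ by copying type $k$. His own price therefore satisfies $1+\tau\le2(1+\tau_k)$, and its gain from trade is at most
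$$C(1+\ln2+n^k)\le2Cn^k\le\tfrac2n\Phi(b_l).$$
The menu obtains at most a $1/n+2/n$ fraction of the first best. Take $n\ge3/\epsilon$.

*Part 2.* Fix $0<\theta<1/2$ and $0<\xi<\theta^2$. Let $F:=(\xi/\theta)f$, where
$$f(s):=\begin{cases}1/(1-s)&0\le s\le1-\theta,\\ 1/\theta&1-\theta\le s\le1-\theta^2,\\ \theta/(1-s)&1-\theta^2\le s\le1-\xi,\\ \theta/\xi&1-\xi\le s\le1.\end{cases}$$
We measure utilities, gains, and trade probabilities in units of $\xi/\theta$. Then $\Phi(b)=-\ln(1-b)$ for $b\le1-\theta$, and $\Phi(1)\ge\theta\ln(\theta^2/\xi)$ tends to infinity as $\xi\to0$.

Fix a menu. Let $a(b)$, $u(b)$, and $G(b)$ be the trade probability, utility, and gain from trade of type $b$. Any type can copy another's selection and acceptance rule, so $a(b)$ is a subgradient of $u$ at $b$. Moreover, $u(0)\ge0$ and $G(b)\le b\,a(b)$. Thus
$$\int_\theta^{1-\theta}\frac{G(b)}b\,db\le\int_0^1a(b)\,db\le u(1).$$

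Let $\alpha$ be the probability that type $1$ draws and accepts a price of at least $1-\theta^2$. Such prices give him utility at most $\theta$. Lower prices give him utility at most $1$ and have gain from trade at most $\ln(1/\theta)+2$. Hence
$$u(1)\le1-\alpha+\theta,\qquad G(1)\le\alpha\,\Phi(1)+\ln(1/\theta)+2.$$

Let the buyer's distribution be proportional to the measure with density $1/b$ on $[\theta,1-\theta]$ and an atom of mass $1/\Phi(1)$ at $1$. The fraction of the first best obtained by the menu is at most
$$\frac{1+\theta+(\ln(1/\theta)+2)/\Phi(1)}{1+\int_\theta^{1-\theta}\frac{-\ln(1-b)}b\,db}.$$
Let $\xi\to0$ and then $\theta\to0$. Since $\int_0^1\frac{-\ln(1-b)}{b}\,db=\pi^2/6$, the bound tends to $6/(6+\pi^2)$. ∎
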